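# A Short Proof of the Sharp Total-Variation Rate for Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked diffusion models generate a sequence by revealing several tokens at a time, usually with the Euler method. Liang, Tan, Shroff and Liang recently showed that, for $d$ tokens and a vocabulary of size $S$, steps of size $\kappa$ cost $\mathcal O(\kappa d\min\{d,\log S\})$ in total variation (TV), and that this order is sharp. Their upper bound rests on a second-order quadrature estimate for the law of a token's unmasking rank, carried out on an infinite graded grid. We give a short proof that does not need this law. We follow a single token, whose log-posterior changes as the other tokens are revealed. A parallel sampler misses each change with probability at most $\kappa$, and a supermartingale controls the resulting weighted sum. The proof is self-contained, has explicit constants, and applies to every time grid.

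**Keywords:** masked diffusion models, Euler method, total variation, supermartingale, convergence analysis

## 1 Introduction

Discrete diffusion models produce text and other symbolic data by reversing a process that corrupts tokens [1, 2, 3]. In a **masked diffusion model**, corruption replaces a token by a mask symbol. The Euler sampler starts from a fully masked sequence and fills in a random set of positions at each step. Tokens filled in together are drawn independently, so the output is biased even when the model is exact.

Most analyses measure this bias in Kullback–Leibler (KL) divergence. For steps of size $\kappa$, the worst-case bound is of order $\kappa d\log S$ [4, 5], and Pinsker's inequality gives only its square root in TV. The main upper bound of Liang, Tan, Shroff and Liang [6, Theorem 2] removes the square root. It also replaces $\log S$ by $\min\{d,\log S\}$ and needs only an $L_1$ bound on the score error. The same paper proves a matching lower bound.

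The proof in [6], the only one we know, shows that a token is predicted from exactly $n$ visible tokens with probability at most $(1+\mathcal O(\kappa))/d$, uniformly in $n$. This takes regularity estimates for a particular grid, a trapezoidal error bound, and Beta integrals for the second derivatives of Bernstein polynomials. None of these objects appears in the final bound, which suggests a question.

*Question: Does the sharp TV rate follow directly from the fact that each step is short?*

We show that it does.

### 1.1 Our Contributions

We reprove [6, Theorem 2] in full, using no lemma of that paper. Its lower bound and its results on the First-Hitting Sampler are separate statements, which we do not revisit.

**A One-Token Proof of the Discretization Bound:** We average the error made on a token over that token's own unmasking time. The result is a sum of log-posterior increments with weights in $[0,\kappa]$. A lemma with a proof of a few lines (Lemma 2) bounds the expected positive part of any such sum by $\kappa\log S$. This replaces the whole rank analysis.

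**One Comparison for the Remaining Errors:** We let the Euler sampler stand still outside its time range. Initialization, early stopping, the inexact unmasking rate and score estimation then all appear in one distance between two single-token transition laws.

**Fewer Hypotheses:** The argument allows arbitrary steps of size at most $\kappa$. It needs no smallness condition on $d\kappa$ and no early stopping.

*Table 1: Ingredients of the two proofs.*

| Task | Proof in [6] | This paper |
|---|---|---|
| Time grid | Infinite graded grid, with two regularity estimates (Lemma 7) | Finitely many cells of length at most $\kappa$ |
| The term $\kappa d\log S$ | Law of the rank by summation by parts, quadrature and Beta integrals (Lemma 9), then comparison with a random permutation | Average over one uniform variable, then Lemma 2 |
| Euler versus the reference sampler | Pointwise bound on the output law (Lemma 8), a boundary event, and a prediction estimate (Lemma 10) | One comparison of transition laws |

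### 1.2 Related Works

**TV Analysis of Masked Diffusion.** The closest work is [6]. We keep its uniform unmasking times, its reference laws $q_\Pi$, and its idea of bounding the positive part of a schedule-averaged log-likelihood ratio. The collision argument for the $S$-free bound and the splitting of the score error over tokens also come from there. The new step is the bound on that positive part. An earlier TV guarantee for $\tau$-leaping, under a uniform assumption on the score error, appears in [2].

**KL Analysis of Parallel Unmasking.** Li and Cai [7], Lavenant and Zanella [8], and Chen, Cong and Li [9] control the schedule-averaged KL error through the information that tokens carry about one another. Dmitriev, Huang and Wei [4] and Secchi and Zanella [5] treat $\tau$-leaping samplers. In the notation of Appendix A, the bound behind [5, Proposition 2] is $\mathbb E\Delta\le\kappa d\log S$. The TV rate requires the stronger bound $\mathbb E\Delta^+\le\kappa d\log S$. Our expansion of $\Delta$ is a pointwise counterpart of the mutual-information expansions in these works.

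**Classical Tools.** The supermartingale property of likelihood ratios, used in Lemma 2, goes back to Ville [10]. Changing measure at the cost of a constant factor and a squared Hellinger distance is also standard; see Foster, Kakade, Qian and Rakhlin [11, Appendix A]. A scalar inequality plays the same role in [6]. We prove the forms that we need.

## 2 Preliminaries of Masked Diffusion Models

### 2.1 Forward Process

Let $d\ge1$ and $S\ge2$. The vocabulary $[S]$ consists of the symbol $\mathrm{[MASK]}$ and $S-1$ *clean* symbols. The data $X\sim q_0$ is a sequence of $d$ clean symbols. At forward time $u$, each token is independently kept with probability $e^{-u}$ and masked otherwise. Call the resulting law $q_u$.

For $z\in[S]^d$, let $\mathcal M(z)$ be its set of masked positions. For $i\in\mathcal M(z)$, let $q_0^i(\cdot\mid z)$ be the law of $X^i$ given that $X$ agrees with the visible tokens of $z$. If that event is null, choose any law on the clean symbols.

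Let $z^{-i}\oplus_i v$ be $z$ with its $i$-th entry replaced by a clean symbol $v$. For $u>0$, $q_u(z)>0$ and $i\in\mathcal M(z)$, the definition of $q_u$ gives the known formula for the score [12]:

$$
s^{*,i}_u(v\mid z):=\frac{q_u(z^{-i}\oplus_i v)}{q_u(z)}=\frac{e^{-u}}{1-e^{-u}}\,q_0^i(v\mid z).\tag{1}
$$

### 2.2 The Euler Method

Fix forward times $T=u_0>u_1>\dots>u_N=\delta\ge0$, and put $\eta_k=u_k-u_{k+1}$. The reverse times of [6] are $t_k=T-u_k$. Let $s_u^i(v\mid z)\ge0$ be an estimate of (1).

The **Euler method** starts from the all-mask sequence. At step $k$, from state $z$, it keeps the visible tokens and updates the masked positions independently. Position $i$ becomes the clean symbol $v$ with probability $\eta_k s^i_{u_k}(v\mid z)$, and otherwise stays masked. Let $p_{\mathrm{Euler}}$ be the law of the state after $N$ steps.

For the method to be defined, these probabilities must sum over $v$ to at most one. This is automatic in [6], where $(e^u-1)s_u^i(\cdot\mid z)$ is a probability vector, because $\eta_k\le u_k\le e^{u_k}-1$.

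### 2.3 Key Notations

Logarithms are natural, and $y^+=\max\{y,0\}$. Sums over $v$ run over the clean symbols. For $C\subseteq[d]\setminus\{i\}$, we write $q_0^i(x^i\mid x^C)$ for the conditional probability of $x^i$ when the visible tokens are $(x^j)_{j\in C}$.

For laws $P,Q$ on a finite set,

$$
\mathrm{TV}(P,Q)=\sum(P-Q)^+,\qquad \mathsf H^2(P,Q)=\sum\big(\sqrt P-\sqrt Q\big)^2 .
$$

The inequalities $(\sqrt P-\sqrt Q)^2\le|P-Q|$ and $-\log y\ge2(1-\sqrt y)$ give, respectively,

$$
\mathsf H^2(P,Q)\le2\,\mathrm{TV}(P,Q),\qquad \mathsf H^2(P,Q)\le\mathrm{KL}(P\|Q).\tag{2}
$$

## 3 Convergence Guarantee for the Euler Method

We use the estimation error of [6, Assumption 1], with the absorbing rate matrix written out.

**Assumption 1.** The estimate $s$ satisfies $\mathcal L_{TV}(s)\le\sqrt{\varepsilon_{\mathrm{score}}}$, where

$$
\mathcal L_{TV}(s):=\sum_{k=0}^{N-1}\eta_k\,\mathbb E_{z\sim q_{u_k}}\sum_{i\in\mathcal M(z)}\sum_v\big|s^i_{u_k}(v\mid z)-s^{*,i}_{u_k}(v\mid z)\big| .
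$$

**Theorem 1.** *Let Assumption 1 hold, and let $\eta_k\le\kappa$ for all $k$. Then*

$$
\mathrm{TV}(q_0,p_{\mathrm{Euler}})\le 2d\,(e^{-T}+\delta+\kappa)+2\sqrt{\varepsilon_{\mathrm{score}}}+3\kappa d\min\{d,\log S\}.\tag{3}
$$

*In particular, take $\eta_k=\kappa\min\{1,u_k\}$ with $\kappa\le1/2$, and suppose that*

$$
\varepsilon_{\mathrm{score}}\lesssim\varepsilon,\qquad \delta\asymp\frac{\sqrt\varepsilon}{d},\qquad T\asymp\log\frac d{\sqrt\varepsilon}\ \text{ with }\ de^{-T}\lesssim\sqrt\varepsilon,\qquad \kappa\asymp\frac{\sqrt\varepsilon}{d\min\{d,\log S\}} .
$$

*Then $\mathrm{TV}(q_0,p_{\mathrm{Euler}})\lesssim\sqrt\varepsilon$, and the number of steps is $N=\widetilde{\mathcal O}\big(d\min\{d,\log S\}/\sqrt\varepsilon\big)$.*

Since $\min\{d,\log S\}\ge\log2$, the last term of (3) absorbs $2d\kappa$ up to a constant. Theorem 1 therefore contains [6, Theorem 2]. It adds the following.

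(i) **(Any grid)** Bound (3) allows uniform steps, irregular steps, and $\delta=0$.

(ii) **(Explicit constants)** It holds for all $d$, $S$ and $T$.

(iii) **(Unnormalized scores)** The sampler's unmasking probability may depend on the state.

The complete proof is in Appendix A, and its one lemma is proved in Appendix B. Here is the idea. Give each token an independent uniform clock $U_i\in[0,1)$. An exact sampler reveals tokens in clock order, and each token sees all earlier ones. A parallel sampler cuts $[0,1)$ into cells of length at most $\kappa$, and a token does not see the earlier tokens in its own cell.

Fix $i$ and all clocks except $U_i$. As the other tokens are revealed, the log-posterior of $X^i$ moves by increments that do not depend on $U_i$. Token $i$ misses the increment from token $j$ exactly when $U_i$ falls between $U_j$ and the end of the cell of $U_j$. This has probability at most $\kappa$. Averaged over $U_i$, the loss on token $i$ is thus a sum of increments with weights in $[0,\kappa]$.

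If every weight were $\kappa$, the sum would telescope, and its positive part would have mean at most $\kappa\log S$. The increments have both signs, so smaller weights can increase the sum. Lemma 2 shows that the same bound nevertheless holds. Summing over the tokens gives $\kappa d\log S$.

## 4 Conclusion

The sharp TV rate of the Euler method comes from two facts. A token can learn about $\log S$ nats from the others, and a parallel sampler misses each part of that information with probability at most $\kappa$. Neither the law of the unmasking ranks nor the shape of the grid is needed. The argument does use clocks that are independent of the data, so it does not cover samplers that choose positions according to the values already generated.

---

# Appendix

## A Proof of Theorem 1

### A.1 Setup: three processes on one grid

Put $a_k=e^{-u_k}$ for $0\le k\le N$. Then $a_{k+1}-a_k\le\eta_k\le\kappa$. Add finitely many points below $a_0$ and above $a_N$, continuing the indexing in both directions, so that the grid runs from $0$ to $1$ and every gap $w_k=a_{k+1}-a_k$ is at most $\kappa$. Call $[a_k,a_{k+1})$ an *Euler cell* if $0\le k<N$, and an *added cell* otherwise.

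We define three laws on paths $(Z_k)$ indexed by this grid. Each starts from the all-mask sequence.

**The exact process $P$.** Draw $X\sim q_0$ and, independently, i.i.d. uniform clocks $U_1,\dots,U_d\in[0,1)$. Set $Z_k^i=X^i$ if $U_i<a_k$, and $Z_k^i=\mathrm{[MASK]}$ otherwise. The final state is $X$, and $Z_k\sim q_{u_k}$ for $0\le k\le N$.

Given $Z_k=z$, the token $Z_{k+1}^i$ has the following law $\pi_k^i(\cdot\mid z)$. A visible token is unchanged. A masked token has a clock uniform on $[a_k,1)$, so it becomes $v$ with probability

$$
\pi_k^i(v\mid z)=\frac{w_k}{1-a_k}\,q_0^i(v\mid z),\tag{4}
$$

and otherwise stays masked. We use this description to define $\pi_k^i$ at every state $z$.

**The parallel process $Q$.** This is the Markov chain that updates the positions independently, using the laws $\pi_k^i$.

**The Euler process $\widehat Q$.** This chain takes the Euler step on Euler cells and stands still on added cells. Write $\widehat\pi_k^i$ for its single-token transition laws. Its final state has law $p_{\mathrm{Euler}}$.

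Under $P$ or $Q$, a path is determined by its final state $x$ and its schedule $\Pi=(K_1,\dots,K_d)$, where token $i$ is revealed in cell $K_i$. The unmasking probability $w_k/(1-a_k)$ in (4) does not depend on the state. Hence $\Pi$ has the same law $W(\Pi)=\prod_i w_{K_i}$ under both processes, and

$$
P(\Pi,x)=W(\Pi)\,q_0(x),\qquad Q(\Pi,x)=W(\Pi)\,q_\Pi(x),\qquad q_\Pi(x):=\prod_{i=1}^d q_0^i\big(x^i\mid x^{\{j:K_j<K_i\}}\big).\tag{5}
$$

In particular, $Q>0$ wherever $P>0$. The final state of $Q$ has law $\bar q:=\mathbb E_\Pi\,q_\Pi$.

### A.2 Step 1: decomposing the TV error

Let $\beta=(1-\widehat Q/Q)^+$ on paths with $Q>0$, and $\beta=0$ elsewhere. Then $0\le\beta\le1$ and $\mathrm{TV}(Q,\widehat Q)=\mathbb E_Q\beta$. The pointwise inequality $Q\le2P+2(\sqrt Q-\sqrt P)^2$ gives

$$
\mathbb E_Q\beta\le2\,\mathbb E_P\beta+2\,\mathsf H^2(P,Q).
$$

Passing from paths to final states cannot increase TV, so the triangle inequality yields

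$$
\mathrm{TV}(q_0,p_{\mathrm{Euler}})\le\mathrm{TV}(q_0,\bar q)+2\,\mathsf H^2(P,Q)+2\,\mathbb E_P\beta.\tag{6}
$$

### A.3 Step 2: bounding the discretization error

We show that

$$
\max\big\{\mathrm{TV}(q_0,\bar q),\ \mathsf H^2(P,Q)\big\}\le\kappa d\min\{d,\log S\}.\tag{7}
$$

**The bound $\kappa d^2$.** If the $K_i$ are distinct, then $q_\Pi=q_0$ by the chain rule. Two given clocks share a cell with probability $\sum_kw_k^2\le\kappa$. By (5) and a union bound,

$$
\mathrm{TV}(q_0,\bar q)\le\mathrm{TV}(P,Q)\le\kappa d^2/2 .
$$

By (2), also $\mathsf H^2(P,Q)\le\kappa d^2$.

**The bound $\kappa d\log S$.** For $x$ in the support of $q_0$, put

$$
\Delta(x)=\mathbb E_\Pi\log\frac{q_0(x)}{q_\Pi(x)} .
$$

Jensen's inequality gives $\bar q(x)\ge q_0(x)e^{-\Delta(x)}\ge q_0(x)(1-\Delta(x))$, so $\mathrm{TV}(q_0,\bar q)\le\mathbb E[\Delta(X)^+]$. By (2) and (5), $\mathsf H^2(P,Q)\le\mathrm{KL}(P\|Q)=\mathbb E[\Delta(X)]$. It therefore suffices to prove

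$$
\mathbb E[\Delta(X)^+]\le\kappa d\log S.\tag{8}
$$

We use the following lemma.

**Lemma 2.** *Let $V,Y_1,\dots,Y_n$ be random variables with finite ranges, where $V$ takes at most $S-1$ values. For $0\le m\le n$, let $L_m$ be the conditional probability of the realized value of $V$ given $Y_1,\dots,Y_m$. For all constants $\lambda_1,\dots,\lambda_n\in[0,1]$,*

$$
\mathbb E\Big[\Big(\sum_{m=1}^n\lambda_m\log\frac{L_m}{L_{m-1}}\Big)^+\Big]\le\log S .
$$

*Proof.* See Appendix B. ∎

Generate $\Pi$ from the clocks, which are almost surely distinct. The chain rule in clock order gives

$$
\log\frac{q_0(x)}{q_\Pi(x)}=\sum_{i=1}^d D_i(x,U),\qquad D_i(x,U):=\log\frac{q_0^i\big(x^i\mid x^{\{j:U_j<U_i\}}\big)}{q_0^i\big(x^i\mid x^{\{j:K_j<K_i\}}\big)} .
$$

Fix $i$ and the other clocks $U_{-i}$. List the other positions as $j_1,\dots,j_{d-1}$ in increasing clock order, and set

$$
L_m(x)=q_0^i\big(x^i\mid x^{\{j_1,\dots,j_m\}}\big),\qquad 0\le m\le d-1 .
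$$

Both conditioning sets in $D_i$ are initial segments of this list. They differ by the positions whose clocks precede $U_i$ within its cell. Telescoping gives

$$
D_i(x,U)=\sum_{m=1}^{d-1}\mathbf 1\{U_{j_m}<U_i,\ K_{j_m}=K_i\}\,\log\frac{L_m(x)}{L_{m-1}(x)} .
$$

Only the indicators depend on $U_i$. The $m$-th indicator says that $U_i$ lies between $U_{j_m}$ and the right end of the cell of $U_{j_m}$. That interval has length $\kappa\lambda_m$, where $\lambda_m\in[0,1]$ depends only on $U_{-i}$. Hence

$$
\mathbb E_{U_i}D_i(x,U)=\kappa\sum_{m=1}^{d-1}\lambda_m\log\frac{L_m(x)}{L_{m-1}(x)} .
$$

Since $X$ is independent of the clocks, Lemma 2 applies for each fixed $U_{-i}$, with $V=X^i$ and $Y_m=X^{j_m}$. It gives $\mathbb E_X\big[(\mathbb E_{U_i}D_i(X,U))^+\big]\le\kappa\log S$. The positive part is convex and subadditive, so

$$
\mathbb E[\Delta(X)^+]\le\sum_{i=1}^d\mathbb E_{U_{-i}}\mathbb E_X\big[(\mathbb E_{U_i}D_i(X,U))^+\big]\le\kappa d\log S .
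$$

This proves (8), and with it (7).

### A.4 Step 3: bounding the boundary and estimation errors

On a path with $Q>0$,

$$
\frac{\widehat Q}{Q}=\prod_{k,i}\frac{\widehat\pi_k^i(Z_{k+1}^i\mid Z_k)}{\pi_k^i(Z_{k+1}^i\mid Z_k)} .
$$

For nonnegative numbers $r_l$ we have $(1-\prod_l r_l)^+\le1-\prod_l\min\{1,r_l\}\le\sum_l(1-r_l)^+$. Under $P$, the law of $Z_{k+1}^i$ given $Z_k$ is $\pi_k^i(\cdot\mid Z_k)$. Therefore

$$
\mathbb E_P\beta\le\sum_{k,i}\mathbb E_P\,\mathrm{TV}\big(\pi_k^i(\cdot\mid Z_k),\,\widehat\pi_k^i(\cdot\mid Z_k)\big).\tag{9}
$$

The distance in (9) is zero unless position $i$ is masked, which has probability $1-a_k$. Suppose that $Z_k=z$ and $i\in\mathcal M(z)$.

*Case 1: an added cell.* The Euler process stands still, so the distance is $w_k/(1-a_k)$.

*Case 2: an Euler cell.* The two masses at $\mathrm{[MASK]}$ differ by at most the sum of the differences at the clean symbols. By (1) and (4), the distance is thus at most

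$$
\sum_v\big|\pi_k^i(v\mid z)-\eta_ks^i_{u_k}(v\mid z)\big|\le\frac{|w_k-\eta_ka_k|}{1-a_k}+\eta_k\sum_v\big|s^{*,i}_{u_k}(v\mid z)-s^i_{u_k}(v\mid z)\big| .
$$

Here $|w_k-\eta_ka_k|\le\eta_kw_k$, because $w_k=\int_{u_{k+1}}^{u_k}e^{-u}\,\mathrm du$ lies between $\eta_ka_k$ and $\eta_ka_{k+1}$.

The added cells have total length $a_0+1-a_N\le e^{-T}+\delta$. On Euler cells, $Z_k\sim q_{u_k}$ under $P$. Summing both cases in (9) gives

$$
\mathbb E_P\beta\le d(e^{-T}+\delta)+d\sum_{k=0}^{N-1}\eta_kw_k+\mathcal L_{TV}(s)\le d(e^{-T}+\delta+\kappa)+\sqrt{\varepsilon_{\mathrm{score}}}.\tag{10}
$$

### A.5 Step 4: combining the bounds and counting the steps

Substituting (7) and (10) into (6) gives (3).

Now let $\eta_k=\kappa\min\{1,u_k\}$. Each step with $u_k\ge1$ lowers $u_k$ by $\kappa$. Each step with $u_k<1$ multiplies it by $1-\kappa\le e^{-\kappa}$. Hence

$$
N\le\frac{T+(\log\delta^{-1})^+}{\kappa}.
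$$

With the stated parameters, every term of (3) is $\mathcal O(\sqrt\varepsilon)$ and $N=\widetilde{\mathcal O}(d\min\{d,\log S\}/\sqrt\varepsilon)$. This proves Theorem 1. ∎

### A.6 Remark on the logarithmic factor

**Remark 3.** The proof of (3) used $\eta_k\le\kappa$ only through $w_k\le\kappa$ and $\sum_k\eta_kw_k\le\kappa$. Consider the grid $e^{-u_k}=(k+1)^2/(N+1)^2$ for $0\le k\le N$. It has $\delta=0$ and

$$
e^{-T}=\frac1{(N+1)^2},\qquad w_k=\frac{2k+3}{(N+1)^2},\qquad \eta_k\le\frac2{k+1}.
$$

Both conditions hold with $\kappa=6/N$. Under Assumption 1 on this grid,

$$
\mathrm{TV}(q_0,p_{\mathrm{Euler}})\lesssim\sqrt{\varepsilon_{\mathrm{score}}}+\frac{d\min\{d,\log S\}}N ,
$$

so the step count holds with $\mathcal O$ in place of $\widetilde{\mathcal O}$.

## B Proof of Lemma 2

All the $L_m$ are almost surely positive. Write $p(\cdot\mid\cdot)$ for conditional mass functions. By Bayes' rule,

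$$
R_m:=\frac{L_{m-1}}{L_m}=\frac{p(Y_m\mid Y_{<m})}{p(Y_m\mid V,Y_{<m})},\qquad\text{so}\qquad\mathbb E[R_m\mid V,Y_{<m}]\le1 .
$$

By concavity, also $\mathbb E[R_m^{1-\lambda_m}\mid V,Y_{<m}]\le1$. Let $\Lambda=\sum_m\lambda_m\log(L_m/L_{m-1})$. Since $L_n\le1$,

$$
e^{\Lambda}=\frac{L_n}{L_0}\prod_{m=1}^nR_m^{1-\lambda_m}\le\frac1{L_0}\prod_{m=1}^nR_m^{1-\lambda_m}.
$$

Integrating out $Y_n,\dots,Y_1$ in turn gives $\mathbb E e^\Lambda\le\mathbb E[1/L_0]$. The right side is the number of values that $V$ takes with positive probability, so it is at most $S-1$. By Jensen's inequality,

$$
\mathbb E[\Lambda^+]\le\mathbb E\log(1+e^\Lambda)\le\log(1+\mathbb Ee^\Lambda)\le\log S .\qquad∎
$$
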